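# The Most Diverse Weak Condorcet Domains

Claude

*Autonomous unpublished manuscript*

> **Abstract:** A set of rankings is a weak Condorcet domain if every election with an odd number of votes from this set has a Condorcet winner. We ask how high the outer diversity of such a domain can be or, equivalently, how few swaps can suffice on average to move a uniformly random ranking into it. For $m\ge 4$ candidates, the answer is exactly $(m-2)/3$ swaps. Up to renaming the candidates, the only optimal domain is the two-party one, where each vote starts with one of two fixed candidates. If every candidate must be able to win, then the only optimal domain is the one single-peaked on a star. Both results rest on a structural theorem: on every weak Condorcet domain, at most $m-1$ majority contests, fixed in advance, determine the winner of each election with an odd number of voters.

## 1 Introduction

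We determine how much voters have to distort their preferences if an election is to be guaranteed a Condorcet winner, that is, a candidate who defeats each opponent by majority. We first describe the question informally and relate it to what is known.

The classic way to obtain such a guarantee is to admit only the rankings from a chosen *domain*. A *Condorcet domain*, such as the single-peaked one [Black, 1958], makes the whole majority relation transitive whenever the number of voters is odd. A *weak Condorcet domain* only promises that a winner exists, which is all that a single-winner election needs. The standard examples are the domains single-peaked on a tree [Demange, 1982]. Condorcet domains are characterized by conditions on triples of candidates [Sen, 1966] and have a rich theory [Puppe and Slinko, 2019]. This theory does not carry over to the weak ones, because deleting a candidate can destroy the weak Condorcet property.

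The price of a restriction can be measured by *outer diversity* [Faliszewski et al., 2026a], a rescaling of the expected swap distance between a random ranking and the domain. Faliszewski et al. [2026b] proposed to look for the Condorcet domains that maximize it, and gave evidence that the maximum tends to $1/2$ as the number $m$ of candidates grows. They also observed that one weak Condorcet domain does far better. The domain single-peaked on a star has outer diversity $1-2/m+4/m^2$, and their computations show that no other tree beats it for $m\le 9$. To our knowledge, this is the highest value reported for a weak Condorcet domain, and no upper bound for the class has been given.

Since this value tends to $1$, it may seem that nothing is left to ask. However, the star still costs a random voter about $m/2$ swaps. Could a cleverer domain guarantee a winner at a cost of, say, $\sqrt m$ swaps? Which domain is the best one?

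**Contributions.** We answer these questions exactly. Call a candidate *viable* if it is the Condorcet winner of some election from the domain. We prove that if a weak Condorcet domain over $m\ge3$ candidates has $k\ge2$ viable ones, then its expected swap distance from a uniformly random ranking is at least
$$\frac{m-2}{3}+\frac{(k-2)(m-3)}{6m}.$$
The bound is attained for $k=2$ and for $k=m$. For each $m\ge4$, and up to renaming the candidates, we obtain the following.

1. The unique most diverse weak Condorcet domain consists of all the rankings that start with one of two fixed candidates (Theorem 4.3). In particular, the star is not optimal.
2. The star is the unique most diverse weak Condorcet domain in which all candidates are viable (Theorem 4.4). Hence it beats all other trees for every $m\geq 4$.

The main tool is Theorem 3.3, which bounds the number of "walls" between the regions where different candidates win. It implies that each weak Condorcet domain has a list of at most $m-1$ pairs of candidates whose majority outcomes identify the winner. It is well known that $m-1$ contests suffice if they are chosen adaptively, as in a knockout tournament (see, e.g., Dey and Misra [2016]). Our list depends on the domain alone.

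Theorem 3.3 has two relatives outside social choice. Tarsi's lemma says that a minimal unsatisfiable CNF formula has more clauses than variables [Aharoni and Linial, 1986]. A dissection of a rectangle into $k$ rectangles, no four of which meet at a point, has $k-1$ maximal inner segments, and the areas determine it among equivalent dissections [Eppstein et al., 2009]. We also recover walls from volumes, but in arbitrary dimension and by a different argument. The two longer proofs are given in Appendix A.

## 2 Preliminaries

Throughout, $C$ is a set of $m\ge3$ candidates and $\mathcal L(C)$ is the set of all *votes*, i.e., strict rankings of $C$. For a vote $u$ and distinct candidates $x,y$, we let $s_{xy}(u)=1$ if $u$ ranks $x$ above $y$, and $s_{xy}(u)=-1$ otherwise.

### 2.1 Domains

A *domain* is a nonempty set $D\subseteq\mathcal L(C)$, and a *$D$-election* is a finite multiset of its votes. Candidate $y$ is the *Condorcet winner* of an election if, for each $x\ne y$, more than half of the votes rank $y$ above $x$. A domain $D$ is *weak Condorcet* if all $D$-elections of odd size have Condorcet winners. The winners of these elections are the *viable* candidates. We denote their set by $R$ and write $k=|R|$. One-voter elections show that the top candidate of each vote in $D$ is viable.

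We use the following domains.

**Two-Party (TP).** For two fixed candidates, $\mathrm{TP}_m$ consists of all the votes that rank one of them first. It is weak Condorcet, because in an election of odd size one of the two is ranked first by a majority.

**Single-Peaked on a Tree (SP/T).** For a tree with vertex set $C$, this domain consists of all the votes whose every prefix induces a connected subgraph. It is weak Condorcet [Demange, 1982], and all its candidates are viable. For a star with $m$ vertices we get $\mathrm{SP/star}_m$, the set of votes that rank the center first or second.

### 2.2 Outer Diversity

The *swap distance* $\mathrm{swap}(u,v)$ is the number of pairs of candidates that $u$ and $v$ order differently. For $u$ drawn uniformly from $\mathcal L(C)$, the *expected swap distance* and the *outer diversity* of $D$ are
$$\mathrm{esd}(D)=\mathbb E\Big[\min_{v\in D}\mathrm{swap}(u,v)\Big],\qquad \text{out-div}(D)=1-\frac{4\,\mathrm{esd}(D)}{m(m-1)}.$$
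Note that $D\subsetneq D'$ implies $\mathrm{esd}(D)>\mathrm{esd}(D')$.

The distance from $u$ to $\mathrm{TP}_m$ is the number of candidates that precede both fixed ones, and each of the other $m-2$ candidates does so with probability $1/3$. The distance to $\mathrm{SP/star}_m$ is $\max(i-2,0)$, where $i$ is the position of the center [Faliszewski et al., 2026b]. Hence
$$\mathrm{esd}(\mathrm{TP}_m)=\frac{m-2}{3},\qquad \mathrm{esd}(\mathrm{SP/star}_m)=\frac{(m-1)(m-2)}{2m}.\tag{1}$$

## 3 Structure of Weak Condorcet Domains

In this section we fix a weak Condorcet domain $D$ with $k\ge2$ viable candidates.

### 3.1 Cells and Walls

Let $\Delta=\{\mu\in\mathbb R^D:\mu_v>0\text{ for all }v,\ \sum_v\mu_v=1\}$ be the open simplex of vote frequencies. All geometric notions refer to its affine hull. The *margin* of $x$ over $y$ is the affine function
$$g_{xy}(\mu)=\sum_{v\in D}\mu_v\,s_{xy}(v).$$
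By a *hyperplane* we always mean the zero set of a nonconstant margin. Margins take values $\pm1$ at the vertices of $\Delta$, so two of them define the same hyperplane only if they are equal up to sign. A point of $\Delta$ is *generic* if it lies on no hyperplane. The *cell* of candidate $y$ is
$$W_y=\{\mu\in\Delta: g_{yx}(\mu)>0\text{ for all }x\ne y\}.$$

Cells are open, convex, and pairwise disjoint. The frequency vectors of elections of odd size are dense in the closure of $\Delta$. Thus $W_y\neq\emptyset$ exactly if $y$ is viable, and every generic point belongs to some cell. Margins between viable candidates take both signs on $\Delta$, so they are nonconstant.

**Lemma 3.1.** *The intersection of three distinct hyperplanes is empty or has codimension three.*

*Proof.* It suffices to show that vectors $s_1,s_2,s_3\in\{-1,1\}^D$, no two of which are equal up to sign, are linearly independent. Otherwise $s_3=\alpha s_1+\beta s_2$ for some $\alpha,\beta\neq0$. As $s_1$ and $s_2$ agree in some coordinate and differ in another, we get $|\alpha+\beta|=|\alpha-\beta|=1$. This gives $\alpha\beta=0$, a contradiction. ∎

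Consider the complete graph on $R$. We *link* edges $yx$ and $yx'$ if $g_{yx}=g_{yx'}$, i.e., if no vote of $D$ ranks $y$ between $x$ and $x'$. The classes of the equivalence relation generated by the links are called *bundles*. Each bundle is a connected graph, and all its edges have the same margin up to sign. Since $g_{yx}$ and $g_{yx'}$ are both positive on $W_y$, we also have
$$y\in R\ \text{ and }\ g_{yx}=\pm g_{yx'}\quad\Longrightarrow\quad g_{yx}=g_{yx'}.\tag{2}$$

Distinct viable candidates $x,y$ are *adjacent* if some point of $\Delta$ that lies on exactly one hyperplane belongs to the closures of both $W_x$ and $W_y$. A *wall* is a bundle that contains an edge between adjacent candidates. For $y\in R$, we let $N(y)$ be the set of those $x\in R$ for which $yx$ belongs to a wall.

For example, the walls of $\mathrm{SP/star}_m$ are the single edges of the star. A group-separable domain has one wall per internal node of its binary tree, namely the complete bipartite graph between the leaves of the node's two subtrees.

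**Lemma 3.2.** *For each $y\in R$, we have $W_y=\{\mu\in\Delta: g_{yx}(\mu)>0\text{ for all }x\in N(y)\}$. In particular, $N(y)\ne\emptyset$.*

*Proof.* The right-hand side, denoted $W'$, is an open convex set that contains $W_y$. Suppose that $W'\ne W_y$. Then some margin of $y$ is positive on $W_y$ and nonpositive somewhere in $W'$, so it is negative at some generic point $q\in W'$.

Choose $p\in W_y$ so that the segment $pq$ avoids all intersections of two hyperplanes. The segment leaves $W_y$ at a point that lies on exactly one hyperplane, and there it enters another cell $W_x$. Thus $x\in N(y)$, yet $g_{yx}<0$ on a part of the segment. This contradicts $pq\subseteq W'$. The last claim holds because $W_y\neq\Delta$. ∎

A partition of a simplex into $k$ convex cells may need $\binom k2$ separating hyperplanes, as the winning regions of the plurality rule show. Condorcet winners behave very differently.

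**Theorem 3.3.** *A weak Condorcet domain with $k\ge2$ viable candidates has at most $k-1$ walls.*

*Proof sketch.* The full proof is in Appendix A.1. We translate each wall at its own speed for time $t$. By Lemma 3.1, the moved cells still fill $\Delta$, up to an error of $O(|t|^3)$ in a suitable measure. If there were $k$ or more walls, then some nonzero choice of speeds would preserve the measures of all cells to first order. By the Prékopa–Leindler inequality, no cell would then gain measure to second order, and some cell would lose it. This is impossible.

**Corollary 3.4.** *For each weak Condorcet domain $D$ with $k$ viable candidates, there are at most $k-1$ pairs of candidates whose majority outcomes determine the Condorcet winner of every $D$-election of odd size.*

*Proof.* The case $k=1$ is trivial. Otherwise, take one edge from each wall. The outcomes on these edges determine the outcomes on all wall edges. An election of odd size has the same outcomes as the generic points near its frequency vector, so Lemma 3.2 identifies its winner. ∎

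The bound is tight for $\mathrm{SP/star}_m$. Indeed, for each leaf there are two votes that have different top candidates and differ only in the order of this leaf and the center.

### 3.2 Constraints on Single Votes

Next we derive conditions that each individual vote of $D$ must satisfy.

**Lemma 3.5.**

(a) *For each $y\notin R$, there is a probability distribution $\alpha^y$ on $C\setminus\{y\}$ such that $\sum_x\alpha^y_x\,s_{yx}(v)\le0$ for all $v\in D$.*

(b) *For each $y\in R$ and each $w\in C\setminus(N(y)\cup\{y\})$, there is a probability distribution $\alpha^{y,w}$ on $N(y)$ such that $\sum_x\alpha^{y,w}_x s_{yx}(v)<0$ for all $v\in D$ that rank $w$ above $y$.*

*Proof.* (a) As $W_y=\emptyset$, no distribution on $D$ makes all margins of $y$ positive. The claim follows from the minimax theorem.

(b) Let $D'$ be the set of votes in $D$ that rank $w$ above $y$. If it is empty, then any distribution works. Otherwise, suppose that some distribution $\nu$ on $D'$ has $g_{yx}(\nu)\ge0$ for all $x\in N(y)$. Take $\mu\in W_y$ and a small $\varepsilon>0$. By Lemma 3.2, the point $(1-\varepsilon)\nu+\varepsilon\mu$ belongs to $W_y$, although $g_{yw}$ is negative there. So no such $\nu$ exists, and the minimax theorem gives $\alpha^{y,w}$. ∎

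## 4 Outer Diversity of Weak Condorcet Domains

We first prove a general bound and then identify the domains that attain it for $k=2$ and for $k=m$.

### 4.1 A Bound in Terms of Viable Candidates

**Theorem 4.1.** *If $D$ is a weak Condorcet domain over $m\ge3$ candidates, of which $k\ge2$ are viable, then*
$$\mathrm{esd}(D)\ \ge\ \frac{m-2}{3}+\frac{(k-2)(m-3)}{6m}.$$

The idea is to mark some candidates in each vote so that every mark forces a separate swap. Fix the distributions from Lemma 3.5, and let $u\in\mathcal L(C)$ have top candidate $w$. A candidate $y\ne w$ is *marked* in $u$ in the following three cases:

- **(M1)** $y\notin R$ and $\sum_x\alpha^y_x s_{yx}(u)>0$.
- **(M2)** $y\in R$, $w\notin N(y)$, and $\sum_x\alpha^{y,w}_x s_{yx}(u)\ge0$.
- **(M3)** $y\in R$, $w\in N(y)$, and $u$ ranks $y$ above some $x$ such that $yx$ and $yw$ belong to the same wall.

Given $v\in D$, an *inversion* is an ordered pair $(a,b)$ such that $a$ is above $b$ in $u$ but below $b$ in $v$. We *charge* it to $a$ if $a\ne w$, and to $b$ if $a=w$. Thus each of the $\mathrm{swap}(u,v)$ inversions is charged to exactly one candidate.

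**Lemma 4.2.** *For all $u\in\mathcal L(C)$ and $v\in D$, each marked candidate $y$ is charged with an inversion. In case (M2), it can be taken to be $(w,y)$ or a wall edge. In case (M3), it can be taken from the wall that contains $yw$.*

*Proof.* In case (M1), Lemma 3.5(a) shows that $s_{yx}(v)<s_{yx}(u)$ for some $x$, so $(y,x)$ is an inversion.

In the other two cases we are done if $(w,y)$ is an inversion, so assume that $v$ ranks $w$ above $y$. In case (M2), Lemma 3.5(b) gives an inversion $(y,x)$ with $x\in N(y)$. In case (M3), we have $g_{yx}=g_{yw}$ by (2). Hence $v$ ranks $x$ above $y$, and $(y,x)$ is an inversion. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, $\mathrm{esd}(D)$ is at least the expected number of candidates marked in a uniformly random vote $u$.

Consider $y\notin R$. Let $A(u)=\sum_x\alpha^y_x s_{yx}(u)$, and let $r$ be the size of the support of $\alpha^y$. If $r=1$, then $A$ never vanishes. If $r\ge2$, we use the chain argument of Lubell [1966]. Given the order of the support in $u$, candidate $y$ falls into each of $r+1$ slots with equal probability, and $A$ strictly decreases from slot to slot. In both cases $\mathbb P(A=0)\le1/3$. Reversing $u$ negates $A$, so $\mathbb P(A>0)\ge1/3$. As $y$ is on top with probability $1/m$, we get
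$$\mathbb P(y\text{ is marked})\ge\frac13-\frac1m.\tag{3}$$

Now consider $y\in R$, and condition on the top candidate being $w\ne y$.

- If $w\notin N(y)$, then reversing the order of $C\setminus\{w\}$ negates the sum in (M2). So $y$ is marked with probability at least $1/2$.
- If $yw$ belongs to a wall $\omega$ in which $y$ has degree $j=\deg_\omega(y)$, then $y$ is unmarked exactly if it is ranked below its other $j-1$ neighbors in $\omega$. So $y$ is marked with probability $1-1/j$.

Each wall $\omega$ through $y$ accounts for $\deg_\omega(y)$ choices of $w$. Summing over $w$ gives
$$m\cdot\mathbb P(y\text{ is marked})\ \ge\ \frac{m-1-|N(y)|}{2}+\sum_{\omega\ni y}(\deg_\omega(y)-1)\ =\ \frac{m-1}{2}+\sum_{\omega\ni y}\Big(\frac{\deg_\omega(y)}2-1\Big).$$
Let wall $\omega$ have $e_\omega$ edges and $n_\omega$ vertices. Walls are connected, so $e_\omega-n_\omega\ge-1$. Summing over $y\in R$ and applying Theorem 3.3, we obtain
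$$m\sum_{y\in R}\mathbb P(y\text{ is marked})\ \ge\ \frac{k(m-1)}2+\sum_\omega(e_\omega-n_\omega)\ \ge\ \frac{k(m-1)}2-(k-1).\tag{4}$$
Inequalities (3) and (4) together yield
$$\mathrm{esd}(D)\ge\frac{(m-k)(m-3)}{3m}+\frac{k(m-3)+2}{2m}=\frac{m-2}3+\frac{(k-2)(m-3)}{6m}.\qquad∎$$

### 4.2 The Two-Party Domain

**Theorem 4.3.** *Every weak Condorcet domain $D$ over $m\ge3$ candidates satisfies*
$$\text{out-div}(D)\le 1-\frac{4(m-2)}{3m(m-1)}.$$
*For $m\ge4$, equality holds exactly if $D$ is $\mathrm{TP}_m$, up to renaming the candidates.*

*Proof.* The inequality says that $\mathrm{esd}(D)\ge(m-2)/3$, and by (1) it is tight for $\mathrm{TP}_m$.

If $k=1$, then all votes of $D$ have the same top candidate, so $\mathrm{esd}(D)\ge(m-1)/2>(m-2)/3$. If $k=2$, then $D$ is contained in a two-party domain. So the inequality holds, and it is strict unless $D$ is this whole domain. If $k\ge3$, then the inequality follows from Theorem 4.1, and it is strict for $m\ge4$. ∎

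Table 1 compares $\mathrm{TP}_m$ with the star and with the group-separable caterpillar domain (GS/cat), which Faliszewski et al. [2026b] expect to be the most diverse Condorcet domain.

| Domain | $m=4$ | $m=6$ | $m=8$ | $m=20$ |
|---|---|---|---|---|
| TP | 0.778 | 0.822 | 0.857 | 0.937 |
| SP/star | 0.750 | 0.778 | 0.813 | 0.910 |
| GS/cat | 0.722 | 0.649 | 0.613 | 0.547 |

*Table 1: Outer diversity. The last two rows use the formulas of Faliszewski et al. [2026b].*

Among Condorcet domains, the largest ones need not be the most diverse [Faliszewski et al., 2026b]. Among weak Condorcet domains, $\mathrm{TP}_m$ is optimal in both respects, by a standard argument that we do not claim as new. Three distinct cyclic shifts of a vote have the form $XYZ$, $YZX$, $ZXY$ for nonempty blocks $X,Y,Z$, and they form an election without a Condorcet winner. So a weak Condorcet domain has at most $2(m-1)!$ votes, which is the size of $\mathrm{TP}_m$. The star has this size too, so counting votes cannot tell the two domains apart.

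### 4.3 Single-Peakedness on a Star

In $\mathrm{TP}_m$, only two candidates can ever win. At the other extreme, where everybody can win, the best domain is the star.

**Theorem 4.4.** *Every weak Condorcet domain $D$ over $m\ge3$ candidates in which all candidates are viable satisfies*
$$\text{out-div}(D)\le1-\frac2m+\frac4{m^2}.$$
*For $m\ge4$, equality holds exactly if $D$ is $\mathrm{SP/star}_m$, up to renaming the candidates.*

The inequality is Theorem 4.1 for $k=m$, and the equality case is proved in Appendix A.2. The assumption holds whenever each candidate is ranked first in some vote of the domain, which gives the following.

**Corollary 4.5.** *For every $m\ge4$, $\mathrm{SP/star}_m$ has strictly higher outer diversity than the SP/T domain of any $m$-vertex tree that is not a star.*

## 5 Conclusions

A domain that guarantees a Condorcet winner in all elections of odd size costs a uniformly random voter at least $(m-2)/3$ swaps in expectation. For $m\ge4$, only a two-party system achieves this value. Giving every candidate a chance to win raises the minimum cost to $(m-1)(m-2)/(2m)$ and singles out the star.

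We did not determine the optimum for $2<k<m$, and we do not expect Theorem 4.1 to be tight there. Our proofs use elections of unbounded size, so it is also open whether $\mathrm{TP}_m$ remains optimal if a winner is required only for three voters. Finally, our bounds do not decide whether GS/cat is the most diverse Condorcet domain.

## A Missing Proofs

### A.1 Proof of Theorem 3.3

We use the Prékopa–Leindler inequality (see Gardner [2002]) in the following form. If $a,b,c$ are nonnegative integrable functions on $\mathbb R^d$ such that $c\big(\frac{p+q}2\big)\ge\sqrt{a(p)b(q)}$ for all $p,q$, then $(\int c)^2\ge\int a\cdot\int b$.

For each wall $\omega$, fix the margin $g_\omega$ of one of its edges. A *shift* assigns a real number $h_\omega$ to each wall. For an edge $xy$ of $\omega$, we put $h_{xy}=h_\omega$ if $g_{xy}=g_\omega$, and $h_{xy}=-h_\omega$ if $g_{xy}=-g_\omega$. For all other pairs of viable candidates, we put $h_{xy}=0$. Then, for $x,x',y\in R$,
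$$h_{xy}=-h_{yx},\qquad\text{and}\qquad g_{yx}=g_{yx'}\ \Longrightarrow\ h_{yx}=h_{yx'}.\tag{5}$$

For $y\in R$ and $t\in\mathbb R$, let
$$W_y(t)=\{\mu\in\Delta: g_{yx}(\mu)>t\,h_{yx}\text{ for all }x\in R\setminus\{y\}\}.$$
For each $t$, these sets are pairwise disjoint. By Lemma 3.2, we have $W_y(0)=W_y$. The midpoint of a point of $W_y(t)$ and a point of $W_y(-t)$ belongs to $W_y$.

Let $U(\mu)=\sum_{v\in D}1/\mu_v$, and let $f=e^{-U}$ on $\Delta$ and $f=0$ elsewhere. On $\Delta$, the Hessian of $U$ is at least twice the identity. Hence for $p,q\in\Delta$ we have
$$U\Big(\frac{p+q}2\Big)\le\frac{U(p)+U(q)}2-\frac{|p-q|^2}4.\tag{6}$$
Put $F_y(t)=\int_{W_y(t)}f$. Below, asymptotic notation refers to $t\to0$, with the domain and the shift fixed.

**Lemma A.1.** *For every shift, $\sum_{y\in R}F_y(t)=\int_\Delta f+O(|t|^3)$.*

*Proof.* For $t=0$, the cells cover all generic points. For $t\neq0$, we have to show that the sets $W_y(t)$ cover $\Delta$ except for a set on which the integral of $f$ is $O(|t|^3)$. We write $B(\mu,r)$ for the open ball with center $\mu$ and radius $r$.

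Let $\tau=K|t|$, where the constant $K$ is so large that, for all distinct $x,y\in R$ and all $\mu$,
$$g_{yx}\text{ has no zero in }B(\mu,\tau)\quad\Longrightarrow\quad|g_{yx}(\mu)|>|t\,h_{yx}|.\tag{7}$$
As there are finitely many hyperplanes, there is a constant $L\ge1$ such that, for small $\tau$, any two hyperplanes that meet $B(\mu,\tau)$ have a common point in $B(\mu,L\tau)$.

We discard three kinds of points $\mu\in\Delta$.

- Those for which $B(\mu,L\tau)\not\subseteq\Delta$. They have a coordinate of size at most $L\tau$, so $f(\mu)\le e^{-1/(L\tau)}$.
- Those for which $B(\mu,L\tau)$ meets three hyperplanes. By Lemma 3.1, they form a set of volume $O(\tau^3)$.
- Those with $g_{yx}(\mu)=t\,h_{yx}$ for some distinct $x,y\in R$. They form a null set.

Let $\mu$ be any remaining point. Put $B=B(\mu,\tau)$ if this ball meets at most one hyperplane, and $B=B(\mu,L\tau)$ otherwise. Then $B$ meets at most two hyperplanes, and if there are two, they intersect within $B$. So the hyperplanes cut $B$ into one, two, or four open *chambers*, one for each choice of sides. Each chamber is contained in a cell. Let $S\subseteq R$ be the set of candidates whose cells contain a chamber.

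Define a tournament on $R$ by letting $y\to x$ if $g_{yx}(\mu)>t\,h_{yx}$. For distinct $x,y\in S$, the margin $g_{xy}$ changes sign on $B$, so its hyperplane is one of the at most two that meet $B$. Therefore each triangle in $S$ has two edges $yx$ and $yx'$ with $g_{yx}=\pm g_{yx'}$. By (2) and (5), either both of them leave $y$ or both enter $y$. Thus the tournament has no directed triangle within $S$, and some $y\in S$ beats all other members of $S$.

We claim that this $y$ also beats each $x\in R\setminus S$. Let $Q\subseteq W_y$ be a chamber. If $g_{yx}$ has no zero in $B$, then it is positive on $B$, and $y\to x$ by (7). Otherwise, let $Q'$ be the chamber that is separated from $Q$ only by the hyperplane of $g_{yx}$. We have $Q'\subseteq W_{x'}$ for some $x'\in S\setminus\{y\}$. The margin $g_{yx'}$ is positive on $Q$ and negative on $Q'$, so $g_{yx'}=g_{yx}$. Now $y\to x'$ and (5) give $y\to x$.

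Hence $\mu\in W_y(t)$, as required. ∎

**Lemma A.2.** *Let $y\in R$, let $\varphi$ be a $1$-Lipschitz function, and let $M(t)=F_y(t)^{-1}\int_{W_y(t)}\varphi f$. For all sufficiently small $|t|$,*
$$F_y(t)F_y(-t)\le F_y(0)^2\exp\Big(-\tfrac12\big(M(t)-M(-t)\big)^2\Big).$$

*Proof.* We use an exponential tilt, as in Maurey [1991]. For small $|t|$ we have $F_y(\pm t)>0$. Let $\delta=M(t)-M(-t)$, and put
$$a=\mathbf 1_{W_y(t)}\,e^{\delta\varphi}f,\qquad b=\mathbf 1_{W_y(-t)}\,e^{-\delta\varphi}f,\qquad c=\mathbf 1_{W_y}\,e^{\delta^2/4}f.$$
For $p\in W_y(t)$ and $q\in W_y(-t)$, inequality (6) gives
$$\sqrt{a(p)b(q)}\le\exp\Big(\frac{|\delta|\,|p-q|}2-\frac{|p-q|^2}4\Big)f\Big(\frac{p+q}2\Big)\le c\Big(\frac{p+q}2\Big).$$
For all other $p,q$, the left-hand side is zero. By Jensen's inequality, $\int a\ge F_y(t)e^{\delta M(t)}$ and $\int b\ge F_y(-t)e^{-\delta M(-t)}$. So the Prékopa–Leindler inequality yields $F_y(t)F_y(-t)e^{\delta^2}\le F_y(0)^2e^{\delta^2/2}$. ∎

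We can now prove the theorem. The set $W_y(t)$ is an open polytope and, by (2) and (5), those of its constraints that share a hyperplane are identical. Hence for each continuous function $\varphi$, the usual first variation formula applies:
$$\frac{d}{dt}\Big|_{t=0}\int_{W_y(t)}\varphi f=-\sum_P\frac{h_{yx(P)}}{|\nabla g_{yx(P)}|}\int_P\varphi f.\tag{8}$$
Here $P$ ranges over the facets of $W_y$ that meet $\Delta$, the candidate $x(P)\in R$ is such that $g_{yx(P)}$ vanishes on $P$, and the integrals over $P$ use surface measure. Indeed, each such facet sweeps a thin slab, while the faces of lower dimension contribute $o(t)$.

By (8) with $\varphi=1$, the vector $(F_y'(0))_{y\in R}$ depends linearly on the shift. By Lemma A.1, its entries sum to zero, so it lies in a space of dimension $k-1$. Suppose that there are at least $k$ walls. Then some nonzero shift has $F_y'(0)=0$ for all $y\in R$. Fix this shift.

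Let $G_y(t)=F_y(t)+F_y(-t)-2F_y(0)$. Since $F_y(\pm t)-F_y(0)=o(t)$, we have
$$\begin{aligned}F_y(0)\,G_y(t)&=F_y(t)F_y(-t)-F_y(0)^2-\big(F_y(t)-F_y(0)\big)\big(F_y(-t)-F_y(0)\big)\\&=F_y(t)F_y(-t)-F_y(0)^2+o(t^2).\end{aligned}\tag{9}$$
Lemma A.2 with $\varphi=0$ thus gives $G_y(t)\le o(t^2)$ for every $y\in R$.

As the shift is nonzero, there are adjacent candidates $y,x$ with $h_{yx}\ne0$. Let $\mu_0$ be a point that witnesses their adjacency. The only hyperplane through $\mu_0$ is that of $g_{yx}$, so $\mu_0$ lies in the relative interior of a facet of $W_y$. Let $\varphi(\mu)=\max(0,\rho-|\mu-\mu_0|)$, where $\rho>0$ is so small that the support of $\varphi$ lies in $\Delta$ and meets no other hyperplane.

For this $y$ and $\varphi$, exactly one term of the sum in (8) is nonzero. Since $F_y'(0)=0$, it follows that $M'(0)\ne0$. We have $M(t)-M(-t)=2M'(0)t+o(t)$, so Lemma A.2 and (9) give
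$$G_y(t)\le-\gamma t^2+o(t^2),\qquad\text{where }\gamma=2F_y(0)M'(0)^2>0.$$
Summing over all viable candidates, we get $\sum_{y\in R}G_y(t)\le-\gamma t^2+o(t^2)$. By Lemma A.1, this sum is $O(|t|^3)$, a contradiction. ∎

### A.2 Proof of Theorem 4.4

For $k=m$, the bound of Theorem 4.1 equals $(m-1)(m-2)/(2m)$, which is $\mathrm{esd}(\mathrm{SP/star}_m)$ by (1). This proves the inequality and shows that the star attains it.

Now let $m\ge4$, and suppose that $D$ attains it. Then (4) is tight, so there are exactly $m-1$ walls and each of them is a tree. Moreover, for every vote $u$ and every closest vote $v\in D$, the number of inversions equals the number of marks. Writing $w$ for the top candidate of $u$, we obtain two properties from Lemma 4.2:

- **(E1)** Each marked candidate is charged exactly once, and no other candidate is charged.
- **(E2)** Each inversion involves $w$ or is a wall edge. An inversion charged to $y\in N(w)$ belongs to the wall that contains $yw$.

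Below, $v$ always denotes a vote of $D$ closest to the vote $u$ under consideration. Call a candidate *central* if it belongs to at least two walls, and *peripheral* if it belongs to exactly one. By Lemma 3.2, every candidate is of one of these two types. Let $Z$ be the set of central candidates.

**Step 1: If $y$ is central, then $N(y)=C\setminus\{y\}$.** Suppose that $z\notin N(y)\cup\{y\}$. Take any wall through $y$, and let $X$ be the set of neighbors of $y$ in this wall. Let $u$ rank the members of $X$ first, then $z$, then $y$, and then the rest.

Candidate $y$ is unmarked. So by (E1), only members of $X\cup\{z\}$ can be above $y$ in $v$. By (E2), the pair $(z,y)$ is not an inversion, so $v$ ranks $z$ above $y$. Lemma 3.5(b) now shows that $\alpha^{y,z}$ gives weight greater than $1/2$ to $X$. Two different walls through $y$ yield disjoint sets $X$, so this is a contradiction.

**Step 2: Peripheral candidates.** Let $y$ be peripheral and let $z\in N(y)$. By Lemma 3.2 and (2), we have $W_y=\{\mu\in\Delta:g_{yz}(\mu)>0\}$. This has three consequences.

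(i) A vote of $D$ that ranks $y$ above $z$ ranks $y$ first. Indeed, the points of $\Delta$ near the corresponding vertex belong to $W_y$.

(ii) The only neighbor of $z$ in the wall through $y$ is $y$ itself. Another neighbor $x$ would have $g_{xz}=g_{yz}$, and hence $\emptyset\neq W_x\subseteq W_y$.

(iii) Candidate $z$ is central. Otherwise $W_y\cup W_z$ would be dense in $\Delta$, although $k\ge3$.

By (iii) and Step 1, we have $N(y)=Z$ for every peripheral $y$.

**Step 3: There are at least two peripheral candidates.** Suppose not. By Step 1, the walls then partition the edges of the complete graph on $C$. So by (E2), each inversion belongs to a wall through the top candidate of $u$.

Consider a wall $\omega$ with at least two edges. It contains two linked edges $yx$ and $yx'$. Suppose that some candidate $w$ is not a vertex of $\omega$, and let $u$ start with $w,x,y,x'$. No vote of $D$ ranks $y$ between $x$ and $x'$, so there is an inversion in $\omega$, which is impossible.

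Thus each wall is a single edge or a spanning tree. If $\ell$ walls are spanning, then
$$\ell(m-1)+(m-1-\ell)=\binom m2,$$
so $\ell=(m-1)/2$. Hence $m$ is odd, $m\ge5$, and there is a spanning wall $\omega$ with at least four edges.

Direct each edge of $\omega$ so that its margin is $g_\omega$. Each vote of $D$ agrees with all of these arcs or with none. Let $w$ be a leaf of $\omega$. Every orientation of a tree is acyclic, so some vote $u$ with top candidate $w$ agrees with at least two arcs and disagrees with at least two. Then at least two inversions belong to $\omega$. By (E2), all of them are charged to the unique neighbor of $w$ in $\omega$, which contradicts (E1).

**Step 4: There is exactly one central candidate.** Let $w$ and $y$ be distinct peripheral candidates, so that $N(w)=N(y)=Z\neq\emptyset$. Let $u$ rank $w$ first and $y$ second, and take $z\in Z$.

By (ii) applied to $w$, candidate $z$ is unmarked. So by (E1), the pair $(w,z)$ is not an inversion, and by (i), the vote $v$ ranks $w$ first. Then $y$ is not first in $v$, so by (i) it is ranked below all members of $Z$. Thus $y$ is charged at least $|Z|$ times, and (E1) gives $|Z|=1$.

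Finally, let $Z=\{z\}$. By (i), every candidate ranked above $z$ in a vote of $D$ is ranked first in it. So $D$ is contained in the star domain with center $z$. The two domains have the same expected swap distance, and therefore they are equal. ∎
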